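# Nearly tight limits on Gauss–Seidel acceleration in robust team Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang, Cao, and Wang accelerate robust dynamic programming for team Markov games by a Gauss–Seidel splitting, but the rate they prove for value iteration is the discount factor $\lambda$, the same as without splitting. We determine almost exactly how far this rate can be improved. Suppose that $\lambda\ge 1/2$, each state and joint action has at most $K\ge2$ transition scenarios, self-transitions are solved exactly, and the iteration starts below the optimal value. Then some order of the states gives the rate $\lambda^{1+1/(K+2)}$, whatever the numbers of states and players. Conversely, there is a game in which no schedule of single-state backups beats $\lambda^{1+1/K}$ per sweep. For starts above the optimal value, the number $A\ge2$ of joint actions takes the place of $K$. For a fixed order chosen without knowing the payoffs, $KA$ does. Even exact solution of blocks containing a small constant fraction of the states leaves the worst-case exponent at $1+O(1/K)$. For scenarios in a total variation ball of radius $\eta\in(0,1)$, with no bound on their number, the best single-state exponent from below is $1+\Theta((1-\eta)^2)$.

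**Index Terms**—Robust dynamic programming, team Markov games, Gauss–Seidel iteration, lower bounds.

## I. INTRODUCTION

A robust team Markov game describes players who maximize a common discounted payoff while nature selects the transition probabilities from an uncertainty set [1]. For rectangular sets, robust value iteration finds the optimal value [2], [3]. Each iteration contracts the error by the discount factor $\lambda$, so long horizons are expensive.

Huang, Cao, and Wang [1] address this cost for finite uncertainty sets. Their robust approximate Team Value Iteration (raTVI) updates the states one after another and uses each new value immediately. Their robust approximate Team Policy Iteration (raTPI) adds evaluation sweeps of the same kind. In their experiment, raTVI takes about 14% fewer iterations than robust value iteration. Their Theorem 1, however, guarantees only the rate $\lambda$.

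This leaves open whether splitting can guarantee a saving, and how large it can be. The order of the states is the obvious freedom to exploit, but a single order must serve many Markov chains. With $K$ scenarios at each of $m$ states, nature has up to $K^m$ transition matrices against a fixed team policy. It can use them to steer the play toward the values that were updated longest ago.

### A. Related work

For a convergent nonnegative linear iteration, Gauss–Seidel is asymptotically no slower than Jacobi [4]. It is twice as fast under a consistent ordering [5], and Varga [6] compared general orderings for symmetric problems. Reordered, randomized, and greedy relaxation of linear systems is analyzed in [7]–[9]. These results concern one fixed matrix. For stochastic control, ordering and prioritization heuristics are developed in [10], [11]. We know of no earlier guarantee that improves the exponent of $\lambda$ for all robust games with $K$ scenarios, uniformly in the number of states.

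The lower bound of Goyal and Grand-Clément [12] concerns methods built from simultaneous Bellman updates, and so does not cover reordered sweeps. Recent complexity bounds for robust policy iteration [13], [14] use exact evaluation on the whole state space. Freezing the opponent during evaluation, as raTPI does, can destroy convergence in Markov games [15], [16]. We do not use any convergence statement about raTPI.

Our tools come from graph coloring. The ordering algorithm extends the greedy partition of a digraph into acyclic sets [17], with the colors placed on a circle as in [18]. Treating arcs to earlier and to later vertices separately is familiar from majority colorings [19]. Colorings and periodic schedules were related in [20]. Line graphs were used in [21] to obstruct partitions into small components, and we adapt that example for block methods. Ordinary coloring does not suffice for our upper bound, because a single scenario may have full support and make the transition graph complete.

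### B. Contributions

We study three settings, each with its own parameter $N$. Here $A$ is the number of joint actions.

| Setting | Initial value | The order may depend on | $N$ |
|---|---|---|---|
| (S1) | below the optimal value | the whole game | $K$ |
| (S2) | above the optimal value | the whole game | $A$ |
| (S3) | arbitrary | the uncertainty sets only | $KA$ |

Let $\lambda\ge1/2$ and $N\ge2$, and let self-transitions be solved exactly. Theorems 1 and 3 show that in each setting the best worst-case rate of a sweep lies between
$$\lambda^{1+1/N}\qquad\text{and}\qquad\lambda^{1+1/(N+2)}.$$
Thus the fraction of sweeps that can always be saved, relative to the rate $\lambda$, is between $1/(N+3)$ and $1/(N+1)$. The main step is that a scenario of arbitrary support excludes at most one of $N+1$ positions on a circle. In (S1) and (S2) the order depends on the solution, but Theorem 2 attains the same asymptotic rate without knowing it.

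The lower bounds in (S1) and (S2) hold for all adaptive and randomized schedules of single-state backups. In (S1), Theorem 4 gives a bound of the same order for blocks of linear size. Theorem 5 treats uncertainty sets that are limited in radius instead of cardinality. All lower bounds concern the error of the value function, and none covers over-relaxation or extrapolation.

**Notation**: The norm is $\|v\|=\max_k|v_k|$, vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. The indicator of a statement $E$ is $[E]$. We write $L=\ln(1/\lambda)$.

## II. PROBLEM FORMULATION AND PRELIMINARIES

This section recalls the model of [1] and defines the methods to be compared.

### A. Robust team Markov games

Let $\mathcal S=\{1,\dots,m\}$ be the states, $\mathcal A$ the set of the $A$ joint actions, $r(k,a,l)$ the team-average payoff, and $\lambda\in(0,1)$. When the team plays $a$ at state $k$, nature picks the law of the next state from a finite set $\mathcal P_a(\cdot|k)$. We call its elements *scenarios* and assume that there are at most $K$ of them.

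By [2], [3], the robust team-optimal value $v^*$ is the unique fixed point of the monotone $\lambda$-contraction
$$(\mathscr Lv)_k=\max_{a\in\mathcal A}\ \min_{p\in\mathcal P_a(\cdot|k)}\ \sum_l p_l\big(r(k,a,l)+\lambda v_l\big).\tag{1}$$

### B. Sweeps and relaxation methods

Define
$$\rho_k(a,p,v)=\frac{\sum_l p_l\,r(k,a,l)+\lambda\sum_{l\ne k}p_lv_l}{1-\lambda p_k},\qquad \mathscr J_kv=\max_a\min_p\rho_k(a,p,v).$$
The sum in (1), minus $v_k$, equals $(1-\lambda p_k)(\rho_k(a,p,v)-v_k)$. Hence $\mathscr J_kv$ is the value of $v_k$ that solves the $k$-th Bellman equation when the other components are fixed. A *backup* of $k$ replaces $v_k$ by $\mathscr J_kv$.

For a linear order $\prec$ on $\mathcal S$, the *sweep* $\mathscr Y_\prec$ backs up every state once, in that order. It is a monotone $\lambda$-contraction with fixed point $v^*$. If there are no self-transitions, it is exactly raTVI with relabelled states and exact arithmetic. Otherwise it is the regular splitting that also inverts the diagonal. This change is needed, because raTVI has rate exactly $\lambda$ at an absorbing state under every order.

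The lower bounds allow more freedom. For $B\subseteq\mathcal S$, let $\mathscr Z_Bv$ be the vector $w$ with $w_k=v_k$ outside $B$ and $w_k=(\mathscr Lw)_k$ on $B$. It exists and is unique by contraction, and it is monotone in $v$.

**Definition 1.** A *$b$-relaxation method* repeatedly chooses a block $B$ with $1\le|B|\le b$ and replaces each $v_k$, $k\in B$, by a number between $v_k$ and $(\mathscr Z_Bv)_k$, endpoints included. Such a step costs $|B|$ units of *work*. The choices may be adaptive or random, and may use complete knowledge of the game.

A sweep costs $m$ units. Both raTVI and prioritized or asynchronous value iteration are $1$-relaxation methods.

Finally, we identify the scenarios that control the error. Given $v$, choose any
$$p_v(k,a)\in\arg\min_p\rho_k(a,p,v),\qquad d_v(k)\in\arg\max_a\min_p\rho_k(a,p,v),$$
and put
$$\mathcal R_k^-(v)=\mathcal P_{d_v(k)}(\cdot|k),\qquad \mathcal R^+_k(v)=\{p_v(k,a):a\in\mathcal A\}.$$
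The *relevant set* $\mathcal R_k$ is $\mathcal R_k^-(v^*)$ in (S1), where $v^0\le v^*$. It is $\mathcal R_k^+(v^*)$ in (S2), where $v^0\ge v^*$. It is $\bigcup_a\mathcal P_a(\cdot|k)$ in (S3). In each case $|\mathcal R_k|\le N$.

## III. SEEKING A FAST ORDER

### A. The circular ordering algorithm

Give each state $k$ a color $c_k\in\{0,\dots,C-1\}$. The *induced order* $\prec$ lists the states by increasing color and, within a color, by decreasing index. Put
$$g_{kl}=c_l-c_k+C\,[\,l\preceq k\,].$$
A large $g_{kl}$ means that the value of $l$ is fresh when $k$ is backed up. The rule for ties gives
$$g_{kl}=(c_l-c_k)\bmod C\quad\text{if }l<k,\qquad\qquad g_{kl}\ge1\quad\text{if }l\ge k.\tag{2}$$
So if the states are colored in the order of their indices, each needs to consider only those already colored. For $\theta>0$, let
$$\omega(j)=1-e^{-\theta j/C}.$$

> **Algorithm 1** (circular ordering)
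>
> **Input:** $\theta>0$ and sets $\mathcal R_1,\dots,\mathcal R_m$ of at most $N$ distributions each.
>
> 1. Set $C=N+1$ and $\gamma=\big(1/\omega(1)+1/\omega(N)\big)^{-1}$.
> 2. For $k=1,\dots,m$, say that $p\in\mathcal R_k$ *rejects* the color $c$ if
> $$\sum_{l<k}p_l\Big(\omega\big((c_l-c)\bmod C\big)-\gamma\Big)<0,\tag{3}$$
> and let $c_k$ be a color that no $p\in\mathcal R_k$ rejects.
>
> **Output:** the induced order $\prec$.

Given the numbers $\omega(j)$, the algorithm makes one pass and uses $O(N)$ arithmetic operations per nonzero input probability.

### B. The convergence analysis

We first state a condition under which a coloring gives fast sweeps.

**Lemma 1.** *In any of (S1)–(S3), suppose that a coloring and a number $\theta>0$ satisfy*
$$\sum_lp_l\,\omega(g_{kl})\ge1-e^{-\theta}/\lambda\qquad\text{for all }k\in\mathcal S,\ p\in\mathcal R_k.\tag{4}$$
*Then $\|\mathscr Y_\prec^tv^0-v^*\|\le e^{-\theta(t-1)}\|v^0-v^*\|$ for all $t\ge0$.*

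The proof is in Appendix A. The next lemma, proved in Appendix B, shows that step 2 always finds a color.

**Lemma 2.** *Every distribution rejects at most one color.*

To state the resulting rate, put
$$\varrho_N=\lambda^{1+1/(N+\kappa)},\qquad \kappa=\begin{cases}2&\text{if }\lambda\ge1/2\text{ and }N\ge2,\\ 2+2L&\text{otherwise.}\end{cases}$$

**Theorem 1.** *In any of (S1)–(S3), run Algorithm 1 on the relevant sets with $\theta=\ln(1/\varrho_N)$. The returned order satisfies*
$$\|\mathscr Y_\prec^tv^0-v^*\|\le\varrho_N^{\,t-1}\,\|v^0-v^*\|\qquad\text{for all }t\ge0.$$

*Proof.* There are $N+1$ colors and at most $N$ distributions per state, so the algorithm is well defined by Lemma 2. Fix $k$ and $p\in\mathcal R_k$. Since $p$ does not reject $c_k$, (2) gives
$$\sum_{l<k}p_l\,\omega(g_{kl})\ge\gamma\sum_{l<k}p_l.$$
For $l\ge k$, (2) gives $\omega(g_{kl})\ge\omega(1)\ge\gamma$. The left side of (4) is therefore at least $\gamma$.

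The right side of (4) equals $1-e^{-\theta/(N+1+\kappa)}$. With $F(u)=1/(1-e^{-u})$, it remains to show
$$F\Big(\frac{\theta}{N+1}\Big)+F\Big(\frac{N\theta}{N+1}\Big)\le F\Big(\frac{\theta}{N+1+\kappa}\Big).\tag{5}$$
We have $F(u)=\frac12+\frac12\coth\frac u2$, and $1/x\le\coth x\le1/x+\min\{1,x/3\}$ for $x>0$. Hence
$$\frac1u+\frac12\le F(u)\le\frac1u+\frac12+\min\Big\{\frac12,\frac u{12}\Big\}.$$
So the left side of (5) is at most $(N+2+1/N)/\theta+1+\min\{1,\theta/12\}$, and the right side is at least $(N+1+\kappa)/\theta+1/2$. It suffices that
$$\kappa\ge1+\frac1N+\frac\theta2+\min\Big\{\theta,\frac{\theta^2}{12}\Big\}.\tag{6}$$
If $\lambda\ge1/2$ and $N\ge2$, then $\theta\le\frac54\ln2<0.87$, and the right side of (6) is below $1.5+0.435+0.064<2$. In all cases $\theta\le\frac43L$, so it is at most $2+\frac32\theta\le2+2L$. Thus (4) holds, and Lemma 1 applies. ∎

In (S1) and (S2), the relevant sets are defined through $v^*$. They can instead be read off the iterates.

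**Theorem 2.** *In (S1), perform sweeps $v^{t+1}=\mathscr Y_\prec v^t$. At the times $t=0,1,2,4,8,\dots$, recompute $\prec$ by Algorithm 1 from the sets $\mathcal R^-_k(v^t)$, with $\theta=\ln(1/\varrho_N)$. In (S2), do the same with $\mathcal R_k^+(v^t)$. Then*
$$\limsup_{t\to\infty}\|v^t-v^*\|^{1/t}\le\varrho_N.$$

*Proof.* Every sweep is a monotone $\lambda$-contraction fixing $v^*$. Hence $v^t\to v^*$, and $v^t$ stays on its initial side of $v^*$.

There are finitely many actions and scenarios. By continuity, for all large $t$ each $p_{v^t}(k,a)$ is also a minimizer at $v^*$, and each $d_{v^t}(k)$ is also a maximizer at $v^*$. From some recomputation onward, Theorem 1 therefore applies between consecutive recomputations. Each such interval loses one factor $\varrho_N$, and $O(\log t)$ of them begin before time $t$. Thus $\|v^t-v^*\|\le\varrho_N^{\,t-O(\log t)}\|v^0-v^*\|$. ∎

**Remark 1.** If all scenarios are point masses, Algorithm 1 makes $g_{kl}\ge1$ on every relevant transition. Then (4) holds with $\theta=(1+1/N)L$, and the rate is $\lambda^{1+1/N}$ for every $\lambda$. By Theorem 3 below, this is exactly optimal. Theorem 1 says that allowing arbitrary distributions costs no more than $\kappa$ additional scenarios.

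## IV. THE LIMITS OF SPLITTING

### A. Single-state backups

Let $H$ be an undirected graph on $\mathcal S$ without loops or isolated vertices. In the game $\Gamma(H)$ all payoffs are zero, and under every joint action nature moves the play to a neighbor of its choice. Then $v^*=0$, and the number of scenarios is at most the maximum degree of $H$.

Let $\alpha_b(H)$ be the largest size of a vertex set whose induced subgraph has no component with more than $b$ vertices.

**Lemma 3.** *Suppose that $\alpha_b(H)<m$. In $\Gamma(H)$, any $b$-relaxation method started at $v^0=-\mathbf 1$ satisfies, after work $W$,*
$$\|v-v^*\|\ge\lambda^{W/(m-\alpha_b(H))}.$$

The proof is in Appendix C. We now show that the exponent in Theorem 1 is nearly the best possible.

**Theorem 3.** *Let $\lambda\in(0,1)$ and $K,A\ge1$.*

*(a) There are a game with $K$ scenarios and a start $v^0\le v^*$, at distance $1$ from $v^*$, such that every $1$-relaxation method has error at least $\lambda^{(1+1/K)W/m}$ after work $W$.*

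*(b) The same holds for a game with $A$ joint actions, a single scenario, and a start $v^0\ge v^*$, with $A$ in place of $K$.*

*(c) There are uncertainty sets with $A$ joint actions and $K$ scenarios such that, for every order $\prec$, some payoffs and some start at distance $1$ from $v^*$ give $\|\mathscr Y_\prec^tv^0-v^*\|\ge\lambda^{(1+1/(KA))t}$ for all $t$.*

*Proof.* (a) Let $H$ be the complete graph on $m=K+1$ vertices. Then $\alpha_1(H)=1$, and Lemma 3 gives the bound $\lambda^{W/K}=\lambda^{(1+1/K)W/m}$. Disjoint copies of $H$ give arbitrarily large examples.

(b) Take $A+1$ states and zero payoffs, and let the joint action select the next state among the other $A$. Replacing $v$ by $-v$ turns (1) into the operator of part (a), with $A$ in place of $K$. Start at $v^0=\mathbf 1$.

(c) Put $N=KA$ and $m=N+1$. At each state, divide the other states into $A$ groups of size $K$, one for each joint action. Nature may move to any state in the chosen group.

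Given $\prec$, relabel the states so that $1\prec\dots\prec m$, and let $k^+$ be the cyclic successor of $k$. At state $k$, give payoff $0$ to the action whose group contains $k^+$, and payoff $-1$ to the others. Then $v^*=0$. From $v^0=-\mathbf 1$, all values stay in $[-1,0]$, and the action with payoff $0$ is always the maximizer.

Let $E_j$ be the error of the value produced by the $j$-th backup, with $E_j=1$ for $j\le0$. When $k$ is backed up, the value of $k^+$ is $N$ backups old. Hence $E_j\ge\lambda E_{j-N}$, and so $E_j\ge\lambda^{\lceil j/N\rceil}$ for $j\ge1$. After $t\ge1$ sweeps, state $1$ has error $E_{tm-N}\ge\lambda^{tm/N}$. ∎

**Remark 2.** The evaluation sweeps of raTPI are no faster in the game of part (a). Label the states in sweep order and start at $v^0_k=-\lambda^{k/K}$. At every backup, nature's unique worst choice is the cyclic successor, and each sweep multiplies $v$ by $\lambda^{1+1/K}$. In particular, the initialization condition $\mathscr Y_\prec v^0\ge v^0$ of [1] holds, and freezing nature's choice changes nothing. An exact iteration with $M$ evaluation sweeps thus contracts the error by exactly $\lambda^{(1+1/K)(M+1)}$. This limits any improvement of the factor $\lambda^{M+1}$ in [1, Theorem 3(c)].

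### B. Block methods

A block of $K+1$ states solves the game of Theorem 3(a) at once. Nevertheless, much larger blocks can increase the worst-case saving by only a constant factor.

**Theorem 4.** *For each $K\ge5$ there is $\beta_K>0$ with the following property. There are arbitrarily large games with at most $K$ scenarios, and starts $v^0\le v^*$ at distance $1$ from $v^*$, in which every $b$-relaxation method with $b\le\beta_Km$ has error at least*
$$\lambda^{(1+5/(K-4))\,W/m}$$
*after work $W$, for every $\lambda\in(0,1)$.*

*Proof.* Let $D=\lfloor K/2\rfloor+1$ and $\sigma=(2^{D+2}e)^{-4}$. Let $G$ be the multigraph formed by $D$ independent uniform perfect matchings between two sets of $h$ vertices. We claim that, with positive probability, every set of $s$ vertices with $1\le s\le\sigma h$ spans fewer than $5s/4$ edges.

There are at most $(2eh/s)^s$ sets of size $s$. At most $Ds$ edges start in the left part of such a set. Any $j$ specified ones all end inside the set with probability at most $(s/h)^j$. The probability of a violation is therefore at most
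$$\sum_{1\le s\le\sigma h}\Big(\frac{2eh}s\Big)^s2^{Ds}\Big(\frac sh\Big)^{5s/4}\le\sum_{1\le s\le\sigma h}2^{-s}<1.$$

Fix $G$ as in the claim. Let $H$ have the $m=Dh$ edges of $G$ as its vertices, two being adjacent when they share an endpoint. Its degrees lie between $1$ and $2(D-1)\le K$.

Set $\beta_K=\sigma/(2D)$, and take a vertex set of $H$ whose components have size at most $b\le\beta_Km$. These components are vertex-disjoint connected subgraphs of $G$. Each covers at most $b+1\le2b\le\sigma h$ vertices, so the claim applies to it. Summing over the components gives
$$\alpha_b(H)\le\frac54\cdot2h=\frac{5m}{2D}\le\frac{5m}{K+1}.$$
Lemma 3 completes the proof. ∎

**Remark 3.** The work bounds do not depend on exact ties. Give $\Gamma(H)$ arbitrary payoffs with $|r|\le(1-\lambda)\epsilon$. The new block operators satisfy $\mathscr Z'_B(w+\epsilon\mathbf 1)\le\mathscr Z_Bw+\epsilon\mathbf 1$, and the new optimal value is at least $-\epsilon\mathbf 1$. The comparison in Appendix C then gives Lemma 3 with $2\epsilon$ subtracted. For all these payoffs, accuracy $\epsilon$ requires work at least $(m-\alpha_b(H))\ln(1/(3\epsilon))/L$.

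### C. Uncertainty sets of bounded radius

In [1], finite uncertainty sets are motivated as samples from a continuous set. The next result identifies the saving that survives arbitrarily fine sampling. Say that a game has *radius* $\eta$ if each $\mathcal P_a(\cdot|k)$ lies within total variation distance $\eta$ of some distribution $q^{k,a}$. The number of scenarios is finite but unrestricted.

**Theorem 5.** *Let $\lambda\ge1/2$, $\eta\in(0,1)$, and $\xi=1-\eta$.*

*(a) Every game of radius $\eta$ has an order such that $\|\mathscr Y_\prec^tv^0-v^*\|\le\lambda^{(1+\xi^2/8)(t-1)}\|v^0-v^*\|$ for all $t\ge0$ and all $v^0\le v^*$.*

*(b) In some game of radius $\eta$, from a start $v^0\le v^*$ at distance $1$ from $v^*$, every $1$-relaxation method has error at least $\lambda^{(1+\xi^2)W/m}$ after work $W$.*

*Proof.* (a) Take $C=\lceil2/\xi\rceil\le3/\xi$ and $\theta=(1+\xi^2/8)L<1$. For $k=1,\dots,m$, give $k$ a color whose members $l<k$ have mass at most $1/C$ under $q^{k,d_{v^*}(k)}$.

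By (2), each $p\in\mathcal R_k$ puts mass at most $\eta+1/C\le1-\xi/2$ on the states with $g_{kl}=0$. Since $\theta/C\le1/2$, we also have $\omega(1)\ge3\theta/(4C)\ge\theta\xi/4$. Hence
$$\sum_lp_l\,\omega(g_{kl})\ge\frac{\theta\xi^2}8\ge\frac{L\xi^2}8\ge1-e^{-L\xi^2/8}=1-\frac{e^{-\theta}}\lambda .$$
Lemma 1 applies.

(b) Let $J=\lceil\xi(m-1)\rceil$. Put $w_j=1/(m-1)$ for $2\le j\le J$, and $w_1=1-(J-1)/(m-1)$. At each state, nature may assign the probabilities $w_1,\dots,w_J$ to any $J$ distinct other states. Each such scenario is at distance $1-J/(m-1)\le\eta$ from the uniform law on the other states. Take zero payoffs and $v^0=-\mathbf 1$, so that $v^*=0$.

Let $\zeta\in(0,1)$ solve $\lambda\sum_jw_j\zeta^{j-m}=1$. We show by induction that after $W$ steps the $j$-th largest component of $-v$ is at least $\zeta^{W+j-1}$, for $1\le j\le m$. This holds for $W=0$.

Suppose that the next step updates $k$. Among the other states, the $j$-th largest error is at least $\zeta^{W+j}$. Therefore
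$$-\mathscr J_kv\ge\lambda\sum_jw_j\zeta^{W+j}=\zeta^{W+m}.$$
The old error at $k$ is also at least $\zeta^{W+m}$, and hence so is the new one. This completes the induction, and gives $\|v-v^*\|\ge\zeta^W$.

Let $\bar\jmath=\sum_jjw_j=1+J(J-1)/(2(m-1))$. Jensen's inequality gives $\lambda\zeta^{\bar\jmath-m}\le1$, that is, $\zeta^m\ge\lambda^{1/(1-\bar\jmath/m)}$. As $m\to\infty$, this exponent tends to $1/(1-\xi^2/2)<1+\xi^2$. Any large $m$ proves the claim. ∎

## V. APPLICATION TO SEQUENTIAL SOCIAL DILEMMAS

The experiment in [1] has three players with two actions each, three scenarios, and $\lambda\ge0.95$. For the class of games with these parameters and any number of states, Theorems 1 and 3 give the following savings in sweeps relative to the rate $\lambda$.

| Setting | $N$ | Guaranteed asymptotic saving | Upper limit on any guarantee |
|---|---|---|---|
| (S1) | 3 | $1/6$ | $1/4$ |
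| (S2) | 8 | $1/11$ | $1/9$ |
| (S3) | 24 | $1/27$ | $1/25$ |

With $n$ players and $K$ fixed, the first row is unchanged, while the other two are of order $2^{-n}$. Of the three settings, only (S1) keeps the benefit of splitting in large teams.

The lower bounds of Theorems 3(a) and 4 already occur among the robust sequential social dilemmas of [1]. Keep the transitions of $\Gamma(H)$, and let the players face the same public goods game at every state. The team payoff then depends only on the joint action. This adds a constant to (1) and leaves the evolution of the error unchanged.

## VI. CONCLUSIONS AND FUTURE WORK

For $\lambda\ge1/2$, $K\ge2$ scenarios, and a start below the optimal value, the best worst-case saving from Gauss–Seidel sweeps that solve self-transitions lies between $1/(K+3)$ and $1/(K+1)$. Adaptive single-state schedules cannot exceed the upper figure, and blocks of up to $\beta_Km$ states can improve it by only a constant factor.

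We have not closed the gap between $K+3$ and $K+1$, except for deterministic scenarios. It is open whether $\lambda^{1+1/K}$ is attainable for arbitrary scenarios when $K\ge2$ and $\lambda$ is near one. The best constants in Theorems 4 and 5 are also unknown, as is the effect of over-relaxation.

## APPENDIX

### A. Proof of Lemma 1

Put $x_k=e^{-\theta c_k/C}\in(e^{-\theta},1]$. By the definition of $g_{kl}$,
$$e^{\theta[l\succ k]}\,x_l/x_k=e^\theta\big(1-\omega(g_{kl})\big).$$
So (4) is equivalent to
$$\lambda\Big(\sum_{l\prec k}p_lx_l+e^\theta\sum_{l\succ k}p_lx_l\Big)\le(1-\lambda p_k)\,x_k.\tag{7}$$

Let $w$ be any vector. Take $a=d_{v^*}(k)$, and let $p\in\mathcal R_k^-(v^*)$ minimize $\rho_k(a,\cdot,w)$. Then $v_k^*\le\rho_k(a,p,v^*)$ and $\mathscr J_kw\ge\rho_k(a,p,w)$. Hence
$$v_k^*-\mathscr J_kw\le\frac{\lambda\sum_{l\ne k}p_l(v_l^*-w_l)}{1-\lambda p_k}.\tag{8}$$
Next take $a=d_w(k)$ and $p=p_{v^*}(k,a)\in\mathcal R_k^+(v^*)$. Then $\mathscr J_kw\le\rho_k(a,p,w)$ and $v_k^*\ge\rho_k(a,p,v^*)$. Hence
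$$\mathscr J_kw-v_k^*\le\frac{\lambda\sum_{l\ne k}p_l(w_l-v_l^*)}{1-\lambda p_k}.\tag{9}$$

Suppose that (7) holds on the sets $\mathcal R^-_k(v^*)$, and that $v^*-v\le\mu x$ with $\mu\ge0$. We claim that $v^*-\mathscr Y_\prec v\le\mu e^{-\theta}x$, and argue by induction along $\prec$. Let $w$ be the current vector when $k$ is backed up. Then $v_l^*-w_l\le\mu e^{-\theta}x_l$ for $l\prec k$, and $v_l^*-w_l\le\mu x_l$ for $l\succ k$. Substituting in (8) and using (7) gives $v_k^*-\mathscr J_kw\le\mu e^{-\theta}x_k$, as claimed.

In the same way, (9) shows that $v-v^*\le\mu x$ implies $\mathscr Y_\prec v-v^*\le\mu e^{-\theta}x$ whenever (7) holds on the sets $\mathcal R_k^+(v^*)$.

In (S1) the iterates stay below $v^*$, and the first implication suffices. In (S2) they stay above, and the second suffices. In (S3) both are available. Starting with $\mu=e^\theta\|v^0-v^*\|$ and iterating proves the lemma. ∎

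### B. Proof of Lemma 2

Suppose that $p$ rejects two colors $c\ne c'$, and let $j=(c'-c)\bmod C\in\{1,\dots,N\}$. For $l<k$, write $i_l=(c_l-c)\bmod C$ and $i'_l=(c_l-c')\bmod C$.

If $i_l<j$, then $i'_l=i_l-j+C\ge C-j$. So either $i_l\ge j$ or $i_l'\ge C-j$. Since $\omega$ is nonnegative and increasing,
$$\frac{\omega(i_l)}{\omega(j)}+\frac{\omega(i'_l)}{\omega(C-j)}\ge1.\tag{10}$$
The function $1/\omega(y)=\sum_{s\ge0}e^{-s\theta y/C}$ is convex for $y>0$. Therefore
$$\frac\gamma{\omega(j)}+\frac\gamma{\omega(C-j)}\le\frac\gamma{\omega(1)}+\frac\gamma{\omega(N)}=1.\tag{11}$$
Divide (3) for $c$ by $\omega(j)$, divide (3) for $c'$ by $\omega(C-j)$, and add. The sum is negative. By (10) and (11), however, every $p_l$ has a nonnegative coefficient in it. This is a contradiction. ∎

### C. Proof of Lemma 3

Fix a run of the method. Let $\bar v$ be the run from $-\mathbf 1$ that uses the same blocks and always applies $\mathscr Z_B$ in full.

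We first show that $\bar v_k=-\lambda^{u_k}$, where the *levels* $u_k\in\{0,1,\dots,\infty\}$ never decrease and satisfy
$$u_k\le u_l+1\quad\text{for adjacent }k,l.\tag{12}$$
Initially $u=0$. Given $u$ and a block $B$, define
$$u'_k=\min_{l\notin B}\big(u_l+\operatorname{dist}_H(k,l)\big),$$
where an empty minimum is $\infty$. By (12), $u'\ge u$, with equality outside $B$. Clearly $u'$ satisfies (12). For $k\in B$, a shortest path to a state outside $B$ begins with a step to a neighbor, so $u'_k=1+\min_{l\sim k}u'_l$. This is the Bellman equation of $\Gamma(H)$ at $k$ for the vector $-\lambda^{u'}$. Hence $\mathscr Z_B\bar v=-\lambda^{u'}\ge\bar v$.

The actual run satisfies $v\le\bar v$ throughout. Indeed, if this holds before a step, the new vector is at most
$$\max\{v,\mathscr Z_Bv\}\le\max\{\bar v,\mathscr Z_B\bar v\}=\mathscr Z_B\bar v.$$

Suppose that after work $W$ all levels are at least the integer $T$. For $1\le j\le T$, let $S_j$ be the set of states whose level never equals $j$. Each state in $S_j$ jumps from at most $j-1$ to at least $j+1$ in a single step. Two adjacent states of $S_j$ jump in the same step, since otherwise (12) would fail after the earlier jump. Each component of $S_j$ therefore lies in one block, and $|S_j|\le\alpha_b(H)$.

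Consequently, there are at least $T(m-\alpha_b(H))$ pairs $(k,j)$ with $1\le j\le T$ such that state $k$ takes level $j$ at some time. A step of cost $|B|$ creates at most $|B|$ such pairs. Thus $W\ge T(m-\alpha_b(H))$, which shows that $\min_ku_k\le W/(m-\alpha_b(H))$. Since $v\le\bar v$ and $v^*=0$, the lemma follows. ∎
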